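# Attenuation of Cox regression coefficients under midpoint imputation of interval censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval censored event times are often replaced by midpoints before a Cox model is fitted. We determine the direction of the resulting asymptotic bias when the visits are independent of the event time and the covariates. With one covariate, the limit of the estimator lies strictly between zero and the true coefficient, for every baseline hazard, visit process and bounded covariate distribution. The same holds for each coefficient when the covariates are independent and log-concave, and one binary covariate of moderate effect may be added. When several groups are compared, their order is preserved and the largest hazard ratio is reduced. In contrast, an intermediate hazard ratio can be inflated by an arbitrary factor. Adjustment for an independent covariate can also inflate the effect of a randomised treatment. The attenuation results follow from a comparison between the partial likelihood scores of imputed and exact data. They also cover endpoint imputation, Efron's treatment of ties, and an ignored frailty or cure fraction.

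**Keywords**: Attenuation; Cox model; Interval censoring; Midpoint imputation; Misspecification; Stochastic ordering.

## 1 Introduction

When an event can only be detected at a medical examination, its date is known up to an interval. A popular shortcut is to place the event in the middle of that interval and to maximise Cox's partial likelihood. Bouaziz, Lauridsen and Nuel [2] use this *midpoint estimator* as a benchmark for their adaptive ridge method and find that its bias persists in large samples. Their Tables 1 and 3 show a further pattern, which they do not discuss. All 24 biases reported for the midpoint estimator point toward zero. None carries the coefficient across zero, although in one design almost nine tenths of the effect is lost. We ask whether this is a general law, that is, whether a hazard ratio computed from midpoints is a conservative version of the true one.

Midpoint imputation was examined in [12]. Limiting values under intermittent assessment of progression were computed in [17] for specific models, and errors in event times were studied in [11] and [14]. Simulations in [9] show a bias toward zero from the usual approximations for ties. These works evaluate the bias in particular settings. The general theorems on its direction that we know of concern the covariates instead. Omitting an independent covariate attenuates the coefficient of a single retained covariate [16, 3]; see also [8]. For several retained covariates, attenuation is obtained in [3] under a restriction on the length of follow-up. For covariates measured with error, attenuation under independence and counterexamples under dependence are given in [13]. Covariates contaminated by the follow-up time were recently treated in [1]. To our knowledge, the direction of the imputation bias has not been established for a general visit process, even for two groups.

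In this work we establish it without modelling the visits. There are two difficulties. The imputed time and the censoring time are computed from the same visits, so censoring becomes dependent. Moreover, the hazard ratio of the imputed data can exceed the true one over a whole period, so a comparison at each fixed time cannot succeed. We instead match each imputed risk set with an exact risk set of the same relative size. A counting argument shows that the matched times are stochastically earlier than the true event times, and a Neyman–Pearson argument compares the composition of the two risk sets. The resulting inequality allows for arbitrary covariate-independent errors in the event time, of which an omitted independent covariate is a special case.

The model is described in Section 2 and the comparison inequality in Section 3. The attenuation theorems and the counterexamples are stated in Section 4. Section 5 returns to the simulations of [2]. The proofs are collected in the Supplementary Material.

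## 2 A Cox model with imputed event times

### 2.1 The observation scheme

Let $Z$ be a column vector of $d$ covariates and $\beta$ a row vector. The event time $T$ has hazard
$$\lambda(t\mid Z)=\lambda_0(t)\exp(\beta Z),$$
where $\Lambda_0(t)=\int_0^t\lambda_0$ is an increasing bijection of $[0,\infty)$. A random element $V$ describes how the subject is observed. It determines a censoring time $C=c(V)$ and, together with $T$, a recorded event time $Y=y(T,V)$, both in $[0,\infty]$. The data are $n$ independent copies of $(X,\delta,Z)$, where
$$X=Y\wedge C<\infty,\qquad \delta=I(Y\le C).$$
We assume throughout:

- **(H1)** $Z$ is bounded and has a non-singular covariance matrix.
- **(H2)** $V$ is independent of $(T,Z)$, and $y(\cdot,v)$ is non-decreasing for each $v$.
- **(H3)** $(X,\delta)$ is not almost surely a function of $V$, and $T$ is not almost surely a function of $X$ on $\{\delta=1\}$.

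Condition (H3) says that some information on $T$ is kept and some is lost. It implies $\mathbb P(\delta=1)>0$.

For interval censoring, $V$ contains a closed set of visit times which includes $0$, and $C$ is its supremum. Let $L$ be the supremum of the visits before $T$, and let $R$ be the first visit at or after $T$. Put $Y=(1-\alpha)L+\alpha R$ if $R<\infty$ and $Y=\infty$ otherwise. The midpoint rule is $\alpha=1/2$. The two endpoint rules and a random $\alpha\in[0,1]$ are also covered. Exact observations arise when the set of visits contains an interval. Condition (H3) holds as soon as $\mathbb P(0<C<\infty)>0$ and $\mathbb P(L<R<\infty)>0$.

An independent frailty $W$ can be included in $V$, by applying the imputation rule to $\Lambda_0^{-1}(\Lambda_0(T)/W)$. So can an independent cure indicator, by setting $Y=\infty$ for cured subjects.

### 2.2 The limit of the estimator

Let $\hat\beta_n$ maximise the partial likelihood of the $(X_i,\delta_i,Z_i)$, with Breslow's rule for ties [4]. Define
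$$s_b(x)=\mathbb E[e^{bZ}I(X\ge x)],\qquad \ell(b)=\mathbb E\Big[\delta\Big\{bZ-\log\frac{s_b(X)}{s_0(X)}\Big\}\Big].$$
For a bounded function $\phi$, put
$$\bar\phi_b(x)=\frac{\mathbb E[\phi(Z)e^{bZ}I(X\ge x)]}{s_b(x)},\qquad U_\phi(b)=\mathbb E[\delta\{\phi(Z)-\bar\phi_b(X)\}].$$
The choice $\phi(z)=z_j$ gives the score $U_j=\partial\ell/\partial b_j$. The next lemma is of a standard type [16], but it does not assume independent censoring.

**Lemma 2.1.** *The function $\ell$ is strictly concave and has a maximiser $\beta^\circ$. Moreover, $\hat\beta_n\to\beta^\circ$ almost surely.*

We will use the following consequence of concavity:
$$\text{if }U_i(b)=0\text{ for all }i\neq j,\text{ then }\beta_j^\circ-b_j\text{ has the sign of }U_j(b).\tag{1}$$
Indeed, either $U_j(b)=0$ and $b=\beta^\circ$, or $0<\ell(\beta^\circ)-\ell(b)\le(\beta_j^\circ-b_j)U_j(b)$.

Section A.1 shows that Efron's rule [7] has the same limit as Breslow's rule applied to another scheme satisfying (H1)–(H3). Theorems 4.1–4.3 therefore hold for both rules.

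## 3 Comparison with exact observations

Replacing $T$ by $\Lambda_0(T)$ and absorbing $\Lambda_0^{-1}$ into $y$, we may assume that $\lambda_0=1$. Let $S(t)=\mathbb P(T>t)$. Whenever $\mathbb P(X\ge x)>0$, define the *matched time* $\tau(x)\in[0,\infty)$ by
$$S(\tau(x))=\frac{\mathbb P(X\ge x)}{\mathbb P(C\ge x)},$$
and let $\nu(dt)=\mathbb P(\tau(X)\in dt,\ \delta=1)$. The function $\tau$ need not be monotone. For a row vector $a$ and $t\ge0$, write
$$\mathbb E_{a,t}\,\phi=\frac{\mathbb E[\phi(Z)\exp(aZ-te^{\beta Z})]}{\mathbb E[\exp(aZ-te^{\beta Z})]}.$$
Thus $\mathbb E_{\beta,t}$ is the conditional expectation given $T=t$. Likewise, $\mathbb E_{b,t}$ is the mean over the exact risk set $\{T>t\}$ with weights $e^{bZ}$.

**Proposition 3.1.** *Suppose that $\mathbb E_{\beta,t}\phi$ and $\mathbb E_{\beta+b,t}\phi$ are strictly decreasing in $t$, and that $\mathbb E_{\beta,t}e^{bZ}$ is non-increasing in $t$. Then*
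$$U_\phi(b)<\int\{\mathbb E_{\beta,t}\phi-\mathbb E_{b,t}\phi\}\,\nu(dt).\tag{2}$$
*The monotonicity of $y(\cdot,v)$ is not needed.*

If $\nu$ were the law of $T$, the right-hand side would be the score for exact, uncensored data. The observation scheme enters it only through $\nu$, which does not depend on $b$ or $\phi$.

## 4 Asymptotic results

### 4.1 A single covariate

**Theorem 4.1.** *Let $d=1$. If $\beta=0$ then $\beta^\circ=0$. Otherwise*
$$0<\beta^\circ/\beta<1.$$

Both bounds are sharp. For two groups with hazards $1$ and $\theta>1$ and a single visit at time $v$, Breslow's rule gives $e^{\beta^\circ}=(1-e^{-\theta v})/(1-e^{-v})$. This takes every value in $(1,\theta)$.

The theorem has no pointwise counterpart. In the same two groups, let half of the subjects be observed exactly, and let the others be seen once, at time $2$. After midpoint imputation, the ratio of the observed event rates at $x\in(1,2)$ is
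$$\theta\,\frac{1+e^{-(2-x)}}{1+e^{-\theta(2-x)}}>\theta.$$
The theorem says that such an excess is always outweighed at other times.

The proof gives $U_1(0)>0>U_1(\beta)$ for $\beta>0$, and these inequalities can be summed over finitely many strata. The conclusion therefore holds for the stratified Cox model when the assumptions hold within each stratum. The baseline hazard, the covariate distribution and the visit process may all depend on the stratum.

### 4.2 Independent covariates

**Theorem 4.2.**

1. *If $Z_j$ is independent of the vector of the other covariates, then $\beta_j^\circ$ has the sign of $\beta_j$. In particular, $\beta_j^\circ=0$ if $\beta_j=0$.*
2. *Suppose that $Z_1,\dots,Z_d$ are independent with non-zero coefficients. Suppose that each has a log-concave density, except possibly one which is binary. For that one, let $\theta>1$ be the hazard ratio and $p$ the probability of the high-risk value, and assume*
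$$\log\frac{p\,\theta^3}{1-p}\le2\,\frac{\theta+1}{\theta-1}.\tag{3}$$
*Then $0<\beta_j^\circ/\beta_j<1$ for every $j$.*

Condition (3) holds whenever $p\le2/3$ and $\theta\le3$, since $\log54<4$. There is no restriction on the number of continuous covariates, on the size of their effects or on the length of follow-up.

### 4.3 Several groups

Suppose that $Z$ consists of the indicators of groups $2,\dots,K$, with group $1$ as reference. Denote the true log hazard ratios by $0=\eta_1<\eta_2<\dots<\eta_K$. Denote the limits of their estimators by $\eta_1^\circ=0,\eta_2^\circ,\dots,\eta_K^\circ$.

**Theorem 4.3.** *For all positive group frequencies:*

1. *The order of the groups is preserved: $\eta_1^\circ<\eta_2^\circ<\dots<\eta_K^\circ$.*
2. *The largest hazard ratio is attenuated: $\eta_K^\circ-\eta_1^\circ<\eta_K-\eta_1$.*

In particular, no limiting hazard ratio between two groups reaches the largest true one.

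### 4.4 Situations in which an effect is inflated

**Theorem 4.4.** *Each of the following occurs under midpoint imputation, with a constant baseline hazard and one finite deterministic schedule of visits common to all subjects. Breslow's rule is used in 1 and 3.*

1. *For any $\theta>1$ and $B>0$, there are three groups with $e^{\eta_3-\eta_2}=\theta$ and $e^{\eta_3^\circ-\eta_2^\circ}>B$.*
2. *For any $\theta>1$ and $B>0$, there are two groups with hazard ratio $\theta$ for which the constant-baseline model, fitted to the imputed data by full likelihood, has a limiting hazard ratio above $B$.*
3. *Fix any non-degenerate bounded law for $Z_1$, any $\beta_1>0$, and an independent Bernoulli covariate $Z_2$ with parameter in $(0,1)$. For every sufficiently large $\beta_2$, there is a schedule for which $\beta_1^\circ>\beta_1$.*

Part 2 shows that Theorem 4.1 depends on the use of the partial likelihood. It fails for the simplest piecewise constant baseline, even when that baseline is correctly specified. Part 3 shows that (3) cannot simply be removed. It also separates two analyses of a randomised trial: stratifying on a binary prognostic factor always attenuates the treatment effect, whereas entering the same factor as a regressor can inflate it. These constructions use extreme hazards. They mark the limits of the theorems and are not meant to describe typical studies.

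## 5 The simulation design of Bouaziz, Lauridsen and Nuel

In [2], $Z_1$ is Bernoulli with parameter $0.6$, $Z_2$ is independent and uniform on $[0,2]$, and $\beta=(\log2,\log0.8)$. Scenario S1 has two random visits. The table is computed from the midpoint biases reported there for this scenario and $n=1\,000$.

| Baseline hazard | Mean of $\hat\beta_1$ | Mean of $\hat\beta_2$ | Ratios to the true values |
|---|---|---|---|
| Piecewise constant | 0.522 | −0.167 | 0.75 and 0.75 |
| Weibull | 0.082 | −0.025 | 0.12 and 0.11 |

The uniform density is log-concave, and (3) reads $\log12\le6$. Theorem 4.2 therefore gives
$$0<\beta_1^\circ<\log2,\qquad\log0.8<\beta_2^\circ<0.$$
With these covariates, no other baseline hazard or independent visit process could have reversed or inflated either effect in the limit. By Theorem 4.4, a much stronger effect of the Bernoulli covariate could have inflated the coefficient of the uniform one.

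## 6 Conclusion

When visits are unrelated to the event time and the covariates, Cox regression on imputed times is asymptotically conservative in three settings. These are a single covariate, the independent designs of Theorem 4.2, and the comparison of the two extreme groups of a factor. Ties, an ignored independent frailty and the dependent censoring created by imputation do not alter this conclusion. Almost the whole effect can be lost, so interval-censored likelihood methods such as that of [2] are still needed to estimate its size.

Our results concern limits, not finite-sample expectations. They do not cover visit processes that depend on the regressors. Condition (3) is sufficient, and we have not determined the largest effect of a binary covariate for which every coefficient is attenuated.

# Supplementary Material

Write $F(dx)=\mathbb P(X\in dx,\delta=1)$. In Sections A.1–A.5 we take $\lambda_0=1$, as in Section 3.

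## A.1 Proof of Lemma 2.1 and treatment of ties

The conditional laws of $(T,V)$ given $Z=z$ are mutually absolutely continuous. Hence the law of $Z$, conditioned on any event of positive probability determined by $(T,V)$, is equivalent to its unconditional law. By (H1), the weighted covariance matrix of $Z$ in every risk set is then positive definite, so $\ell$ is strictly concave. For the same reason, bounded convergence gives, for $a\ne0$,
$$\lim_{v\to\infty}\ell(va)/v=\mathbb E[\delta\{aZ-\operatorname{ess\,sup}aZ\}]<0.$$
Thus $\ell$ has a maximiser.

The log partial likelihood at $b$, minus its value at $0$, is a sum of $n$ terms, each bounded by $2\|bZ\|_\infty$. The empirical versions of $s_b$ and $s_0$ converge uniformly in $x$, by the Glivenko–Cantelli theorem. Since $\mathbb P(s_0(X)\le\varepsilon)\le\varepsilon$, the subjects with $s_0(X_i)\le\varepsilon$ contribute $O(\varepsilon)$ to the average in the limit. The average therefore converges almost surely to $\ell(b)$. For concave functions, convergence on a countable dense set implies locally uniform convergence. Hence the maximisers eventually exist and converge to $\beta^\circ$. ∎

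*Ties.* Let $G$ be the distribution function of $Y$, and let $\xi$ be an independent uniform variable on $(0,1)$. Set
$$Y'=Y+G(Y-)+\xi\{G(Y)-G(Y-)\},\qquad C'=C+G(C).$$
This leaves $\delta$ and all strict orderings unchanged. It orders tied events at random and places them before the subjects censored at the same time. The new scheme satisfies (H2) with $V'=(V,\xi)$. Also $X$ is a function of $X'$, and $X'$ is a function of $(X,\delta,\xi)$. Conditioning on $\xi$ then shows that (H3) is preserved.

At an atom $x$ of $F$, put $e_b(x)=\mathbb E[\delta e^{bZ}I(X=x)]$. Efron's normalised log denominators at $x$ form a Riemann sum with limit
$$F(\{x\})\int_0^1\log\frac{s_b(x)-v\,e_b(x)}{s_0(x)-v\,e_0(x)}\,dv.$$
This is also the contribution of these events to the log denominators of the new scheme. All terms are bounded, so the atoms outside a large finite set contribute arbitrarily little. Away from the atoms there are no tied events. Thus Efron's criterion converges to the function $\ell$ of the new scheme.

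## A.2 Proof of Proposition 3.1

**Step 1: the matched times are stochastically earlier than the event times.** We claim that, for all $t>0$,
$$\mathbb P(\delta=1,\ \tau(X)<t)\ge\mathbb P(\delta=1,\ T<t).\tag{4}$$
Let $B=\{x\ge0:\mathbb P(X\ge x)\le S(t)\mathbb P(C\ge x)\}$. Outside $B$ we have $\tau(x)<t$, so (4) is clear if $B$ is empty. For any $x$,
$$\{X<x,\delta=0\}\subset\{\delta=0,T<t\}\cup\{T\ge t,C<x\}.$$
Since $T$ and $C$ are independent, for $x\in B$ we get
$$\begin{aligned}
\mathbb P(X<x,\delta=1)&=1-\mathbb P(X\ge x)-\mathbb P(X<x,\delta=0)\\
&\ge1-S(t)\mathbb P(C\ge x)-\mathbb P(\delta=0,T<t)-S(t)\mathbb P(C<x)\\
&=\mathbb P(\delta=1,T<t).
\end{aligned}$$
Take $x_k\in B$ decreasing to $\inf B$, with a constant sequence if the infimum is attained. Then $\bigcap_k\{X<x_k\}\subset\{X\notin B\}$, and (4) follows.

The function $m(t)=\mathbb E_{\beta,t}\phi$ is bounded and decreasing, and $\mathbb E[\phi(Z)\mid T,V]=m(T)$. The two measures compared in (4) have the same total mass. Therefore
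$$\mathbb E[\delta\phi(Z)]=\mathbb E[\delta\,m(T)]\le\mathbb E[\delta\,m(\tau(X))]=\int\mathbb E_{\beta,t}\phi\;\nu(dt).\tag{5}$$

**Step 2: the exact risk set has the smaller weighted mean.** Fix $x$ with $\mathbb P(X\ge x)>0$. Put $t=\tau(x)$ and $\gamma=\mathbb E_{b,t}\phi$, and define
$$\kappa(s)=\mathbb P(y(s,V)\ge x\mid C\ge x),$$
$$h(s)=\mathbb E[\{\phi(Z)-\gamma\}e^{bZ}\mid T=s]=\big(\mathbb E_{\beta,s}e^{bZ}\big)\big(\mathbb E_{\beta+b,s}\phi-\gamma\big).$$
The definitions of $t$ and $\gamma$ give
$$\mathbb E\,\kappa(T)=\mathbb P(T>t),\qquad\mathbb E[h(T)I(T>t)]=0.$$

The first factor of $h$ is positive and non-increasing, and the second is strictly decreasing. The last identity therefore forces $h(t)>0$. It follows that $h(s)>h(t)$ for $s<t$. It also follows that $h(s)<h(t)$ for $s>t$, whether or not the second factor is still positive at $s$. As in the proof of the Neyman–Pearson lemma, $0\le\kappa\le1$ now yields
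$$\mathbb E[h(T)\kappa(T)]=\mathbb E\big[\{h(T)-h(t)\}\{\kappa(T)-I(T>t)\}\big]\ge0.$$
The left-hand side equals $s_b(x)\{\bar\phi_b(x)-\gamma\}/\mathbb P(C\ge x)$. Hence
$$\bar\phi_b(x)\ge\mathbb E_{b,\tau(x)}\phi.\tag{6}$$
Equality requires $\kappa=0$ almost everywhere on $(0,t)$, that is, $\mathbb P(X\ge x,\ T<\tau(x))=0$.

Integrating (6) against $F$ and subtracting from (5) gives (2) with a weak inequality.

**Step 3: strictness.** Suppose that equality holds in (2). Then it holds in (5), and the set $N$ on which (6) is an equality has full $F$-measure. For rational $q>0$, let $N_q=\{x\in N:\tau(x)>q\}$. Each $x\in N_q$ satisfies $\mathbb P(X\ge x,T<q)=0$. Using a sequence in $N_q$ as in Step 1, we obtain $\mathbb P(X\in N_q,T<q)=0$.

Consequently $T\ge\tau(X)$ almost surely on $\{\delta=1\}$. Since $m$ is strictly decreasing, equality in (5) forces $T=\tau(X)$ on that event. This contradicts (H3). ∎

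## A.3 Monotonicity of the expected residual

Let $A_b(x)=\int_{[0,x]}F(du)/s_b(u)$. By Fubini's theorem, $\mathbb E[e^{bZ}A_b(X)]=\mathbb E\delta$ and
$$U_\phi(b)=\mathbb E[\phi(Z)\{\delta-e^{bZ}A_b(X)\}]=\mathbb E[\phi(Z)\,M_b(\beta Z,e^{bZ})].\tag{7}$$
Here $M_b(\eta,\omega)$ is the expectation of $\delta-\omega A_b(X)$ when $T$ is exponential with rate $e^\eta$ and independent of $V$, the function $A_b$ being held fixed. For $\phi=1$, all terms of (7) vanish.

**Lemma A.1.** *Wherever it is finite, $M_b(\eta,\omega)$ is non-increasing in $\omega>0$ and strictly increasing in $\eta$.*

*Proof.* The first assertion is clear. For fixed $V$, (H2) shows that $\delta$ is non-increasing and $A_b(X)$ is non-decreasing in $T$. Thus $\psi(t)=\mathbb E[\delta-\omega A_b(X)\mid T=t]$ is non-increasing on $(0,\infty)$.

If $\psi$ were constant, $\delta$ and $A_b(X)$ would both be almost surely functions of $V$. On $\{\delta=0\}$ we have $X=C$. On $\{\delta=1\}$ we have $X=\inf\{x\ge0:A_b(x)\ge A_b(X)\}$ almost surely, because $F$ and $dA_b$ have the same null sets. So $(X,\delta)$ would be a function of $V$, contrary to (H3).

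Finally, $M_b(\eta,\omega)=\int_0^\infty\psi(e^{-\eta}u)e^{-u}du$. This is strictly increasing in $\eta$ because $\psi$ is non-increasing and not constant. ∎

## A.4 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.2, part 1.** Let $b$ maximise $\ell$ subject to $b_j=0$. Use the subscript $-j$ for the other coordinates, and set
$$r(z)=\mathbb E\big[M_b(\beta_jz+\beta_{-j}Z_{-j},\ e^{b_{-j}Z_{-j}})\big].$$
By (7) and independence, $\mathbb E\,r(Z_j)=0$ and $U_j(b)=\operatorname{Cov}(Z_j,r(Z_j))$. By Lemma A.1, $r$ is strictly increasing, constant or strictly decreasing according as $\beta_j$ is positive, zero or negative. Thus $U_j(b)$ has the sign of $\beta_j$, and (1) concludes. ∎

**Proof of Theorem 4.1.** The assertion on the sign is the case $d=1$ of what has just been proved. For the upper bound we may assume $\beta>0$. For every $a$ and every bounded $\phi$,
$$\frac{d}{dt}\mathbb E_{a,t}\phi=-\operatorname{Cov}_{a,t}(\phi(Z),e^{\beta Z}).\tag{8}$$
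This is negative for $\phi(z)=z$ and for $\phi(z)=e^{\beta z}$. Proposition 3.1 with $b=\beta$ gives $U_1(\beta)<0$, so $\beta^\circ<\beta$. ∎

**Proof of Theorem 4.2, part 2.** After recoding, all $\beta_j$ are positive and the binary covariate takes values in $\{0,1\}$. For $J\subset\{1,\dots,d\}$ and $0\le a\le2\beta$ coordinatewise, define
$$g_{J,a}(u)=\mathbb E\exp\big(a_JZ_J-e^{u+\beta_JZ_J}\big),\qquad u\in\mathbb R.$$

*Log-concavity.* We first show that each $g_{J,a}$ is log-concave. This is clear for $J=\emptyset$. Suppose that $J$ contains only the binary covariate, with index $j$. Put
$$s=e^u,\qquad\omega=\frac{pe^{a_j}}{1-p},\qquad x=\omega e^{-(\theta-1)s}.$$
Then $g_{J,a}=(1-p)e^{-s}(1+x)$ and
$$(\log g_{J,a})''=-s\,\frac{1+\theta x}{1+x}+s^2(\theta-1)^2\frac{x}{(1+x)^2}.$$
Since $(\theta-1)s=\log(\omega/x)$, this is non-positive if and only if
$$\log\omega\le\log x+\frac{(1+x)(1+\theta x)}{(\theta-1)x}.$$
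The right-hand side has derivative $(\theta x-1)(x+1)/\{(\theta-1)x^2\}$ in $x$. Its minimum is attained at $x=1/\theta$ and equals $-\log\theta+2(\theta+1)/(\theta-1)$. As $\omega\le p\theta^2/(1-p)$, the inequality follows from (3).

If $j\notin J$ and $Z_j$ has a log-concave density $f_j$, then
$$g_{J\cup\{j\},a}(u)=\int g_{J,a}(u+\beta_jz)\,e^{a_jz}f_j(z)\,dz.$$
Prékopa's theorem [15] states that integrating a jointly log-concave function over one variable gives a log-concave function of the others. The claim follows by induction. Each $g_{J,a}$ is also analytic, with a positive limit at $-\infty$ and limit zero at $+\infty$. Hence $(\log g_{J,a})'$ is strictly decreasing.

*Two monotonicity properties.* For $0\le a\le2\beta$,
$$\mathbb E_{a,t}Z_j\text{ is strictly decreasing in }t,\qquad\operatorname{Cov}_{a,t}(Z_i,Z_j)\le0\quad(i\ne j).\tag{9}$$
These are versions of classical properties of log-concave variables given their sum [6, 10], and we check them directly.

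For $t>0$, the law of $Z_j$ under $\mathbb E_{a,t}$ is its original law reweighted by $e^{a_jz}g_{J,a}(\log t+\beta_jz)$, with $J=\{j\}^c$. The derivative of its mean with respect to $\log t$ is the covariance of $Z_j$ with $(\log g_{J,a})'(\log t+\beta_jZ_j)$, which is negative.

Given also $Z_i=z'$, the weight is $e^{a_jz}g_{J,a}(\log t+\beta_iz'+\beta_jz)$, with $J=\{i,j\}^c$. The same calculation shows that the conditional mean of $Z_j$ decreases in $z'$, which gives the covariance inequality. The case $t=0$ follows by continuity.

*Location of the maximiser.* Let $0\le b\le\beta$. By (9),
$$\log\mathbb E_{\beta,t}e^{bZ}=\int_0^1\sum_jb_j\,\mathbb E_{\beta+vb,t}Z_j\,dv$$
is non-increasing in $t$. So Proposition 3.1 applies to $\phi(z)=z_j$ for every $j$.

Consider the face $b_j=\beta_j$ of the box $\{0\le b\le\beta\}$. For $i\ne j$, the derivative of $\mathbb E_{a,t}Z_j$ in $a_i$ is the covariance in (9). Hence $\mathbb E_{\beta,t}Z_j\le\mathbb E_{b,t}Z_j$ on this face, and (2) gives $U_j(b)<0$. On the face $b_j=0$, the covariance formula in the proof of part 1, which used only $b_j=0$, gives $U_j(b)>0$. The maximiser of $\ell$ over the box is therefore interior, and by concavity it equals $\beta^\circ$. ∎

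## A.5 Proof of Theorem 4.3

Every function of the group is affine in $Z$, so $U_\phi(\beta^\circ)=0$ for every $\phi$.

**Proof of 1.** By (7),
$$M_{\beta^\circ}(\eta_k,e^{\eta_k^\circ})=0,\qquad k=1,\dots,K.\tag{10}$$
If $k<l$ and $\eta_l^\circ\le\eta_k^\circ$, Lemma A.1 would give $M_{\beta^\circ}(\eta_l,e^{\eta_l^\circ})>M_{\beta^\circ}(\eta_k,e^{\eta_k^\circ})$, contradicting (10).

**Proof of 2.** Let $\pi_k$ be the group frequencies. For $a\in\mathbb R^K$, let $p_{a,t}$ be the probability vector with entries proportional to $\pi_k\exp(a_k-te^{\eta_k})$. Define
$$P=\int p_{\eta,t}\,\nu(dt),\qquad Q=\int p_{\eta^\circ,t}\,\nu(dt).$$
By (8), $p_{a,t}\cdot f$ is strictly decreasing in $t$ for each non-decreasing, non-constant vector $f$. By part 1, the vector $(e^{\eta_k^\circ})_k$ is increasing. Proposition 3.1 thus applies with $b=\beta^\circ$, and gives
$$f\cdot(Q-P)<0\quad\text{for all non-decreasing, non-constant }f.\tag{11}$$

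We now join $\eta$ to $\eta^\circ$ by a path along which $a_K-a_1$ decreases. Put
$$\Psi(a)=\int\log\Big(\sum_kp_{0,t}(k)e^{a_k}\Big)\nu(dt),\qquad\text{so that}\qquad\nabla\Psi(a)=\int p_{a,t}\,\nu(dt).$$
On $\{a_1=0\}$ the Hessian of $\Psi$ is positive definite. There, $\Psi(a)-a\cdot P$ and $\Psi(a)-a\cdot Q$ have the unique minimisers $\eta$ and $\eta^\circ$, so both functions are coercive.

For $v\in[0,1]$, let $D=(1-v)P+vQ$. Then $\Psi(a)-a\cdot D$ has a unique minimiser $a(v)$ on $\{a_1=0\}$, which is smooth in $v$ by the implicit function theorem. The identity $\nabla\Psi(a(v))=D$ holds in all $K$ coordinates, since both sides have the same sum. Differentiating gives
$$H\,a'(v)=Q-P,$$
where, writing $p_t=p_{a(v),t}$, the symmetric matrix $H$ is
$$H=\operatorname{diag}(D)(\mathrm{Id}-\Gamma),\qquad\Gamma_{kl}=\frac1{D_k}\int p_t(k)p_t(l)\,\nu(dt).$$

The matrix $\Gamma$ is stochastic, has positive entries and has invariant measure $D$. It is also monotone in the sense of [5], meaning that it preserves non-decreasing vectors. Indeed, for such a vector $\psi$, the entry $(\Gamma\psi)_k$ is the mean of the non-increasing function $t\mapsto p_t\cdot\psi$ under the law $p_t(k)\nu(dt)/D_k$. These laws decrease stochastically with $k$, because $p_t(k+1)/p_t(k)$ decreases in $t$.

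Take $\psi=(-1/D_1,0,\dots,0,1/D_K)$. Since $D\cdot\psi=0$, the series $f=\sum_{m\ge0}\Gamma^m\psi$ converges geometrically. Its sum is non-decreasing and non-constant, and $Hf=(-1,0,\dots,0,1)$. By (11),
$$a_K'(v)-a_1'(v)=f\cdot Ha'(v)=f\cdot(Q-P)<0.$$
Integrating over $[0,1]$ proves the result. ∎

## A.6 Proof of Theorem 4.4

**Proof of 1.** Fix $m>1$ and $0<\varepsilon<1$. Take visits at $\varepsilon$ and $1$, hazards $r_1=1$, $r_2=m/\varepsilon$, $r_3=\theta m/\varepsilon$, and group frequencies $1-2\pi,\pi,\pi$.

Let $\pi\to0$. The $\eta_k^\circ$ remain bounded by Theorem 4.3, so the two jumps of $A_{\beta^\circ}$ tend to $1-e^{-\varepsilon}$ and $1-e^{-(1-\varepsilon)}$. By (10),
$$e^{\eta_k^\circ}\longrightarrow\frac{1-e^{-r_k}}{1-e^{-\varepsilon}+e^{-r_k\varepsilon}(1-e^{-(1-\varepsilon)})}.$$
As $\varepsilon\to0$, the ratio of these limits for $k=3$ and $k=2$ tends to $e^{(\theta-1)m}$. It suffices to choose $m$ large, then $\varepsilon$ small, then $\pi$ small.

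**Proof of 2.** Keep the same visits and only groups $2$ and $3$. The fitted hazard of group $k$ converges to $\mathbb P(\delta=1\mid k)/\mathbb E[X\mid k]$. As $\varepsilon\to0$, the numerator tends to $1$, while
$$\mathbb E[X\mid k]=\frac\varepsilon2(1-e^{-r_k\varepsilon})+\frac{1+\varepsilon}2(e^{-r_k\varepsilon}-e^{-r_k})+e^{-r_k}.$$
This tends to $e^{-m}/2$ for $k=2$ and to $e^{-\theta m}/2$ for $k=3$. The fitted ratio again tends to $e^{(\theta-1)m}$.

**Proof of 3.** Translate $Z_1$ so that its essential infimum is $0$. Let $p=\mathbb P(Z_2=1)$, $q=(1-p)/p$ and $\rho=e^{-\beta_2}$. Take $\lambda_0=\rho$, so that the hazard is $e^{\beta_1Z_1}$ when $Z_2=1$ and $\rho e^{\beta_1Z_1}$ when $Z_2=0$. Define
$$S_1(t)=\mathbb E\exp(-te^{\beta_1Z_1}),\qquad f=-S_1',\qquad\mu(t)=\mathbb E[Z_1\mid T=t,Z_2=1].$$
These functions do not depend on $\rho$. The function $\mu$ is smooth and decreases strictly to $0$. Also $S_1(t)\le e^{-t}$ and $S_1\le f\le\|e^{\beta_1Z_1}\|_\infty S_1$.

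Fix $t_0>1$ and $w>0$, to be chosen below. The visits consist of a grid of $[0,t_0]$ with mesh at most $\rho$, ending at $t_0$, and one last visit at $w/\rho$. Let $\rho\to0$. In the limit, only subjects with $Z_2=1$ fail before $t_0$. The events in the last interval have limiting mass $pN_1$ among subjects with $Z_2=1$ and $pN_0$ among the others, where
$$N_1=S_1(t_0),\qquad N_0=q\{1-S_1(w)\}.$$

Evaluate the scores at $(\beta_1,b_2)$, and put $g=qf(0)e^{-b_2}$. At time $t\le t_0$, the limiting weights of the subpopulations $Z_2=1$ and $Z_2=0$ in the risk set are proportional to $f(t)$ and $g$. Their weighted means of $Z_1$ are $\mu(t)$ and $\mu(0)$. The risk set at the last midpoint is $\{T>t_0\}$. All denominators are bounded away from zero, and the sums over the grid are Riemann sums. Hence $U_2/p$ and $U_1/p$ converge, locally uniformly in $g>0$, to
$$u_2(g)=\int_0^{t_0}\frac{fg}{f+g}+N_1-(N_0+N_1)\frac{f(t_0)}{f(t_0)+g},$$
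$$u_1(g)=\int_0^{t_0}\frac{fg}{f+g}\{\mu-\mu(0)\}+\int_{t_0}^\infty\mu f+q\int_0^w\mu f-(N_0+N_1)\frac{f(t_0)\mu(t_0)+g\mu(0)}{f(t_0)+g}.$$

Put $g_0=f(t_0)$, $\varphi=fg_0/(f+g_0)$ and $\Phi=\int_0^{t_0}\varphi$. As $t_0\to\infty$, we have $\Phi\le t_0g_0=O(t_0N_1)\to0$. For large $t_0$ we can therefore choose $w=O(t_0N_1)$ such that $N_0=2\Phi+N_1$. Then $u_2(g_0)=0$, and rearranging gives
$$u_1(g_0)=\int_0^{t_0}\varphi\,\{\mu-\mu(t_0)\}+\int_{t_0}^\infty f\,\{\mu-\mu(t_0)\}+q\int_0^wf\,\{\mu-\mu(0)\}.$$
On $[0,t_0]$ we have $\varphi\ge g_0/2\ge N_1/2$, so the first term is at least $N_1\{\mu(1)-\mu(t_0)\}/2$. The second is at least $-N_1\mu(t_0)=o(N_1)$. The third is $O(w^2)=O(t_0^2N_1^2)=o(N_1)$. Thus $u_1(g_0)>0$ for large $t_0$. Fix such a $t_0$ and the corresponding $w$.

The function $u_2$ is strictly increasing. For all small $\rho$, the equation $U_2(\beta_1,b_2)=0$ therefore has a root $b_2$, and the corresponding $g$ tends to $g_0$ as $\rho\to0$. At this root $U_1(\beta_1,b_2)>0$ once $\rho$ is small enough. By (1), $\beta_1^\circ>\beta_1$. ∎
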